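# Exact Chebyshev Acceleration for Centralized and Distributed Nonnegative Sparse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the exact deterministic gradient complexity of strongly convex quadratic optimization with a nonnegativity constraint and an $\ell_1$ penalty. Let the Hessian have spectrum in $[\mu,L]$, and let $T_k$ be the Chebyshev polynomial. A three-term recursion with one gradient and one positive part per step satisfies
$$\|z_k-x^*\|\le \|x_0-x^*\|\Big/T_k\Big(\frac{L+\mu}{L-\mu}\Big),$$
which is the classical bound for *unconstrained* quadratics. The bound is global, holds at every step, and needs no assumption on the active set. It remains true for every closed convex constraint or regularizer, and feasible starting points give feasible iterates. No deterministic method has a smaller guarantee, even if it may leave the orthant and the Hessian has only two distinct eigenvalues. For heterogeneous costs on a network with Laplacian condition number $\chi$, a single-loop method converges globally with factor $(\sqrt{\chi L/\mu}-1)/(\sqrt{\chi L/\mu}+1)$, the Chebyshev factor of the unconstrained dual problem. Each iteration uses one exchanged vector, two local Hessian products and one positive part. With a local subproblem in place of the products, the same factor holds for all smooth strongly convex costs.

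## I. Introduction

Nonnegative least squares, sparse regression and obstacle problems all minimize a quadratic over the orthant. In large or distributed instances, the main costs are products with the Hessian and rounds of communication. Li, Guo and Meng [1] recently proposed a gradient-tracking flow for the distributed problem and wrote its error dynamics as a linear system in feedback with a positive part. On one instance, they solved a matrix inequality and found a global rate within five percent of the linearized rate, for a flow that leaves the orthant during transients. This suggests asking whether a constraint has to cost anything, in rate or in feasibility.

For unconstrained quadratics with condition number $K=L/\mu$, the Chebyshev iteration [2] is exactly optimal [3]. It reduces the distance to the solution by the asymptotic factor $(\sqrt K-1)/(\sqrt K+1)$ per gradient. Its analysis writes the error as a polynomial in the Hessian, a representation that a projection destroys.

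Active-set methods use conjugate gradients on a fixed face [4]–[6], but the Chebyshev estimate does not carry across changes of face. Chebyshev relaxation of thresholding iterations has been analyzed by linearization [7]. The accelerated proximal gradient method is global, with factor $(1-1/\sqrt K)^{1/2}$ [8]. No guarantee that covers all smooth strongly convex costs can improve on $1-1/\sqrt K$ [9], [10], and the heavy-ball method tuned for quadratics can cycle on such costs [11]. Peaceman–Rachford splitting attains the Chebyshev factor, but solves a linear system with the Hessian at every step [12]. Quadratic structure has recently been used to obtain faster sublinear rates on the $\ell_1$ ball [13].

On networks, the optimal number of rounds is of order $\sqrt{K\chi}\log(1/\epsilon)$ [14], [15]. A shared nonsmooth term preserves linear convergence [16], and the optimal order can be reached with inner consensus loops [17]. Exact worst-case rates are known for particular gradient-tracking methods without constraints [18].

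To our knowledge, it has been open whether the Chebyshev bound can be attained under an inequality constraint. This paper makes three contributions.

1. **The Chebyshev bound under any convex constraint** (Theorem 1). The method uses one gradient and one proximal step per iteration. For large $K$ and high accuracy, its guarantee requires a quarter of the iterations of the bound in [8], and half of what any guarantee for general smooth costs can require.
2. **A lower bound that matches exactly** (Theorem 2). It holds on the orthant, allows infeasible queries, and uses Hessians with two eigenvalues. Neither infeasibility nor spectral clustering helps in the worst case.
3. **The unconstrained Chebyshev factor on networks** (Theorem 3). The gains and the Lyapunov function are given in closed form for every connected graph. No matrix inequality has to be solved.

Several ingredients are borrowed. Applying the proximal map to an auxiliary sequence and then averaging follows Auslender and Teboulle [19]. Constraining a combination of $x_{k+1}$ and $x_{k-1}$ resembles the impact scheme of Paoli and Schatzman [20], and the energy below is the usual one for the leapfrog scheme. The lower bound combines a resisting oracle [3] with the Halmos dilation. The network method imposes consensus on the input of the proximal map, as in [16], and removes an implicit equation by passive filtering, in the spirit of [21].

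Section II states the problem, and Section III gives the algorithms. Section IV proves the bounds, Section V evaluates them, and Section VI concludes.

## II. Problem Formulation

Consider
$$\min_{x\in\mathbb R^d}\ g(x)=F(x)+h(x),\qquad F=\frac1n\sum_{i=1}^n f_i, \tag{1}$$
where the $f_i$ are convex and differentiable and $h$ is closed, proper and convex. Let $x^*$ be a minimizer, so that $-\nabla F(x^*)\in\partial h(x^*)$.

Nonnegative sparse optimization is the case
$$h(x)=\begin{cases}\kappa\mathbf 1^\top x,&x\ge0,\\ +\infty,&\text{otherwise,}\end{cases}\qquad \operatorname{prox}_{\alpha h}(y)=[y-\alpha\kappa\mathbf 1]_+, \tag{2}$$
with $\kappa\ge0$.

In the distributed problem, $n\ge2$ agents communicate over an undirected connected graph. Agent $i$ knows $f_i$ and $h$. The Laplacian $\mathcal L$ has eigenvalues $0<\nu_2\le\dots\le\nu_n$, and we put
$$\chi=\nu_n/\nu_2,\qquad \mathbf W=(\mathcal L/\nu_n)\otimes I_d.$$
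The nonzero eigenvalues of $\mathbf W$ lie in $[1/\chi,1]$. Its range consists of the stacked vectors whose blocks sum to zero.

Bold letters denote stacked quantities. In particular, $\mathbf x^*=\mathbf 1_n\otimes x^*$ and $\nabla\mathbf f(\mathbf x)=(\nabla f_i(x_i))_i$. Norms are Euclidean, and $\|v\|_M^2=v^\top Mv$ for $M\succeq0$. The algorithms use curvature bounds $\mu<L$, specified in Section IV, and $K=L/\mu$.

## III. Algorithm Design and Equilibrium Analysis

### A. Algorithm Design

**Centralized kernel.** Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind. Put
$$\sigma=\frac{L+\mu}{L-\mu},\qquad t_k=T_k(\sigma),\qquad u_k=U_k(\sigma).$$
These numbers are positive for $k\ge0$. They are generated from $u_{-1}=0$ and $u_0=1$ by
$$t_{k+1}=\sigma u_k-u_{k-1},\qquad u_{k+1}=u_{k-1}+2t_{k+1}. \tag{3}$$
Starting from $x_{-1}=x_0$, the kernel is
$$\begin{aligned}
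y_{k+1}&=x_k+\frac{u_{k-1}}{t_{k+1}}(x_k-x_{k-1})-\alpha_k\nabla F(x_k),\qquad \alpha_k=\frac{2u_k}{(L-\mu)t_{k+1}},\\
z_{k+1}&=\operatorname{prox}_{\alpha_kh}(y_{k+1}),\\
x_{k+1}&=\frac{u_{k-1}x_{k-1}+2t_{k+1}z_{k+1}}{u_{k+1}}.
\end{aligned} \tag{4}$$
The output after $k$ gradients is $z_k$. The last line averages with $x_{k-1}$, whereas the method of [19] averages with $x_k$. This choice makes the proximal step dissipate the energy that the unconstrained Chebyshev iteration conserves.

**Network layer.** For $\mu>0$, put
$$s=\frac1{\sqrt{K\chi}},\qquad \rho=\frac{1-s}{1+s},\qquad \beta=\sqrt{\frac\chi K},$$
and define the agentwise maps and the scaled regularizer
$$\mathcal A(\mathbf x)=\frac{\nabla\mathbf f(\mathbf x)-\mu\mathbf x}{L-\mu},\qquad \mathcal B(\mathbf x)=\mathbf x-\mathcal A(\mathbf x),\qquad \mathbf h(\mathbf x)=\frac{\sum_i h(x_i)}{L+\mu}.$$
Given any initial guess $\mathbf m_0$, set $\mathbf v_0=\mathbf v_{-1}=0$ and $\mathbf r_{-1}=\beta\mathcal B(\mathbf m_0)/(1+\rho)$. For $k\ge0$, iterate
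$$\begin{aligned}
\mathbf a_k&=\mathbf v_k-\rho\mathbf v_{k-1}+2\rho\mathbf r_{k-1},\\
\mathbf r_k&=\beta\mathbf q_k-\rho\mathbf r_{k-1},\\
\mathbf v_{k+1}&=\mathbf v_k+\rho^2(\mathbf v_k-\mathbf v_{k-1})-(1+\rho)^2\,\mathbf W\Big(\frac1K\mathbf v_k+\Big(1-\frac1K\Big)\mathbf r_k\Big).
\end{aligned} \tag{5}$$
Only the last line requires communication. The vector $\mathbf q_k$ and the estimate $\mathbf x_k$ are obtained from $\mathbf a_k$ by one of two local steps. In both cases we write $\mathbf p_k=\mathbf a_k-\beta\mathbf q_k$.

**Implicit local step.** Find $\mathbf x_k$ and $\mathbf w_k\in\partial\mathbf h(\mathbf x_k)$ such that
$$\mathcal A(\mathbf x_k)+\beta\mathcal B(\mathbf x_k)+(1+\beta)\mathbf w_k=\mathbf a_k,\qquad\text{and set}\quad \mathbf q_k=\mathcal B(\mathbf x_k)+\mathbf w_k. \tag{6}$$

**Explicit local step.** For quadratic costs, let $\mathbf A$ and $\mathbf B=I-\mathbf A$ be the linear parts of $\mathcal A$ and $\mathcal B$, and let $\mathbf Q=\mathbf B-\mathbf A$. Put
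$$\theta=\frac{1-\beta}{1+\beta},\quad \gamma=\frac{1+\theta^2}{1-\theta^2}+\frac{1+\rho^2}{1-\rho^2},\quad \tau=\frac{\theta(1-\rho^2)}{\rho(1-\theta^2)},\quad \mathbf C_\pm=\frac{s^{\mp1}}2(I\mp\tau\mathbf Q).$$
With $\mathbf g^\pm_{-1}=0$, compute
$$\begin{aligned}
\mathbf y_k^0&=\frac{\mathbf a_k-\theta\mathcal A(\mathbf m_k)+\theta\beta\mathcal B(\mathbf m_k)}{1-\theta},\\
\mathbf x_k^0&=\mathbf y_k^0+\theta\mathbf Q(\mathbf y_k^0-\mathbf m_k)+2\rho(\mathbf C_+\mathbf g^+_{k-1}-\mathbf C_-\mathbf g^-_{k-1}),\\
\mathbf x_k&=\operatorname{prox}_{\gamma\mathbf h}(\mathbf x_k^0),\qquad \mathbf w_k=\frac{\mathbf x_k^0-\mathbf x_k}{\gamma},\qquad \mathbf y_k=\mathbf y_k^0-\frac{2\mathbf w_k}{1-\theta^2},\\
\mathbf q_k&=(1+\theta)\mathcal B(\mathbf y_k)-\theta\mathcal B(\mathbf m_k)+\mathbf w_k,\\
\mathbf g_k^\pm&=\mathbf w_k\mp\rho\mathbf g^\pm_{k-1},\qquad \mathbf m_{k+1}=\rho^2\mathbf m_k+(1-\rho^2)\mathbf y_k.
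\end{aligned} \tag{7}$$

### B. Algorithm Properties

By (3), the last line of (4) is a convex combination. Hence all $x_k$ and $z_k$ are feasible whenever $x_0$ is. Both local steps return a feasible estimate at every agent.

Step (7) needs two local Hessian products. One forms $\mathbf x_k^0$ after the terms containing $\mathbf Q$ are collected, and the other forms $\mathcal A(\mathbf y_k)$. Since $\mathcal A$ is affine, $\mathcal A(\mathbf m_{k+1})$ is a combination of stored vectors.

The parameters satisfy $\beta s=1/K$ and $s\le\beta\le1/s$. Consequently $|\theta|\le\rho$ and $|\tau|\le1$. We also have $\beta(1+\theta)=1-\theta$ and $1+\beta=2/(1+\theta)$. Substituting $s=(1-\rho)/(1+\rho)$ gives
$$\mathbf C_++\mathbf C_-=(\gamma+1)I-\frac{2(I+\theta\mathbf Q)}{1-\theta^2},\qquad s\mathbf C_++s^{-1}\mathbf C_-=I. \tag{8}$$

**Proposition 1 (Identities of the Explicit Step).** *Step (7) satisfies $\mathbf w_k\in\partial\mathbf h(\mathbf x_k)$ and*
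$$\mathbf p_k=(1-\theta)\mathcal A(\mathbf y_k)+\theta\mathcal A(\mathbf m_k)+\mathbf w_k, \tag{9}$$
$$\mathbf p_k+\mathbf q_k-\mathbf w_k=\mathbf x_k+\sum_\pm\mathbf C_\pm(\mathbf g_k^\pm\mp\rho\mathbf g^\pm_{k-1}). \tag{10}$$

*Proof.* The inclusion is the optimality condition of the proximal map. The definitions of $\mathbf y_k^0$ and $\mathbf y_k$ give
$$\mathbf a_k=(1-\theta)\mathbf y_k+\theta\mathcal A(\mathbf m_k)-\theta\beta\mathcal B(\mathbf m_k)+(1+\beta)\mathbf w_k.$$
Subtracting $\beta\mathbf q_k$ gives (9).

The left side of (10) is therefore $\mathbf y_k+\theta\mathbf Q(\mathbf y_k-\mathbf m_k)+\mathbf w_k$. Substitute the definition of $\mathbf y_k$, then $\mathbf x_k^0=\mathbf x_k+\gamma\mathbf w_k$, and use (8). The result is
$$\mathbf x_k+\sum_\pm\mathbf C_\pm(\mathbf w_k\mp2\rho\mathbf g^\pm_{k-1}),$$
which is the right side of (10). ∎

### C. Equilibrium and Optimality

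Define
$$\mathbf w^*=-\frac{\mathbf 1_n\otimes\nabla F(x^*)}{L+\mu},\qquad \mathbf p^*=\mathcal A(\mathbf x^*)+\mathbf w^*,\qquad \mathbf q^*=\mathcal B(\mathbf x^*)+\mathbf w^*,$$
$$\mathbf a^*=\mathbf p^*+\beta\mathbf q^*,\qquad \mathbf r^*=\frac{\beta\mathbf q^*}{1+\rho},\qquad \mathbf v^*=\mathbf r^*+\frac{\mathbf p^*}{1-\rho}.$$
For step (7), also put $\mathbf y^*=\mathbf m^*=\mathbf x^*$ and $\mathbf g^{\pm*}=\mathbf w^*/(1\pm\rho)$.

**Proposition 2 (Equilibrium and Gradient Tracking).** *These values form an equilibrium of (5) with either local step, and*
$$L(1-\rho)\,v_i^*=\nabla f_i(x^*)-\nabla F(x^*). \tag{11}$$
*Moreover, $\mathbf v_k-\mathbf v^*\in\operatorname{range}\mathbf W$ for all $k\ge-1$.*

*Proof.* Since $\beta s=1/K$, we have $(1-\rho)\mathbf v^*=\mathbf p^*+\mathbf q^*/K$. Together with $\mathcal A+\mathcal B/K=\nabla\mathbf f/L$, this gives (11). Thus $\mathbf v^*$ lies in the range of $\mathbf W$, and so does every $\mathbf v_k$ by induction.

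Similarly,
$$(1-\rho)\Big(\frac1K\mathbf v^*+\Big(1-\frac1K\Big)\mathbf r^*\Big)=\frac{\mathbf p^*+\mathbf q^*}K=\frac{\mathbf x^*+2\mathbf w^*}K\in\ker\mathbf W.$$
This verifies the last line of (5). The other two lines and (6) follow from the definitions, because $\mathbf w^*\in\partial\mathbf h(\mathbf x^*)$.

In (7), the first line gives $\mathbf y^0=\mathbf x^*+2\mathbf w^*/(1-\theta^2)$. We have $2\rho/(1+\rho)=1-s$ and $2\rho/(1-\rho)=s^{-1}-1$. By (8), the last term of the second line is thus $(\mathbf C_++\mathbf C_--I)\mathbf w^*$, and $\mathbf x^0=\mathbf x^*+\gamma\mathbf w^*$. The proximal step returns $\mathbf x^*$ and $\mathbf w^*$, and the remaining lines follow. ∎

By (11), $\mathbf v_k$ tracks the difference between the local and average gradients, up to a scalar factor.

## IV. Convergence Analysis

The kernel is analyzed under the first assumption below, and the network method under the second.

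**Assumption 1 (Quadratic Average Cost).** $F$ is quadratic, and its Hessian satisfies $\mu I\preceq H\preceq LI$ with $0\le\mu<L$.

**Assumption 2 (Local Curvature).** Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu<L$.

### A. Global Dissipation of the Kernel

Put $Q=\sigma I-2H/(L-\mu)$, which is symmetric with $\|Q\|\le1$. Let $y^*_{k+1}=x^*-\alpha_k\nabla F(x^*)$, so that $\operatorname{prox}_{\alpha_kh}(y^*_{k+1})=x^*$. Define
$$\xi_k=u_k(x_k-x^*),\qquad \eta_k=t_k(y_k-y_k^*),\qquad \zeta_k=t_k(z_k-x^*),$$
$$E_k=\|\xi_k\|^2+\|\xi_{k-1}\|^2-2\langle\xi_k,Q\xi_{k-1}\rangle.$$

**Lemma 1 (Kernel Energy).** *Under Assumption 1, for every $k\ge0$,*
$$E_{k+1}\le E_k,\qquad \|\zeta_{k+1}\|^2\le\|\eta_{k+1}\|^2\le E_k.$$

*Proof.* By (3), the first and third lines of (4) become
$$\eta_{k+1}=Q\xi_k-\xi_{k-1},\qquad \xi_{k+1}=\xi_{k-1}+2\zeta_{k+1}.$$
Firm nonexpansiveness of the proximal map gives
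$$\langle\zeta_{k+1},\eta_{k+1}-\zeta_{k+1}\rangle\ge0, \tag{12}$$
and hence $\|\zeta_{k+1}\|\le\|\eta_{k+1}\|$. Since $Q$ is symmetric,
$$\begin{aligned}
E_{k+1}-E_k&=\langle\xi_{k+1}-\xi_{k-1},\ \xi_{k+1}+\xi_{k-1}-2Q\xi_k\rangle\\
&=-4\langle\zeta_{k+1},\eta_{k+1}-\zeta_{k+1}\rangle\le0.
\end{aligned}$$
Finally, $E_k=\|\eta_{k+1}\|^2+\|\xi_k\|^2-\|Q\xi_k\|^2\ge\|\eta_{k+1}\|^2$. ∎

**Theorem 1 (Chebyshev Bound under Any Convex Constraint).** *Let Assumption 1 hold, let $x_0$ be arbitrary, and put $R=\|x_0-x^*\|$. For every $k\ge1$, the kernel (4) satisfies*
$$\|z_k-x^*\|\le\frac{R}{T_k(\sigma)},\qquad g(z_k)-g(x^*)\le\frac{LR^2}{2T_k(\sigma)^2}. \tag{13}$$
*If $\mu=0$, the point $\bar x_k=\big((k+1)x_k+kx_{k-1}\big)/(2k+1)$ satisfies*
$$\tfrac12\|\bar x_k-x^*\|_H^2\le\frac{LR^2}{2(2k+1)^2}. \tag{14}$$

*Proof.* Since $\xi_{-1}=0$, we have $E_0=R^2$. Lemma 1 gives $\|\zeta_k\|\le\|\eta_k\|\le R$, which proves the first bound.

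For the second, use $(y_k-z_k)/\alpha_{k-1}\in\partial h(z_k)$ and $H\preceq LI$ to obtain
$$t_k^2\big(g(z_k)-g(x^*)\big)\le\frac{\langle\eta_k-\zeta_k,\zeta_k\rangle}{\alpha_{k-1}}+\frac L2\|\zeta_k\|^2.$$
By (3), $t_k\le\sigma u_{k-1}$, so $\alpha_{k-1}\ge2/(L+\mu)\ge1/L$. By (12), the right side is therefore at most
$$L\langle\eta_k,\zeta_k\rangle-\frac L2\|\zeta_k\|^2\le\frac L2\|\eta_k\|^2\le\frac{LR^2}2.$$

If $\mu=0$, then $u_k=k+1$ and $I-Q=2H/L$. Thus
$$E_k=\tfrac12\|\xi_k+\xi_{k-1}\|_{I-Q}^2+\tfrac12\|\xi_k-\xi_{k-1}\|^2_{I+Q}\ge\frac{(2k+1)^2}{L}\|\bar x_k-x^*\|_H^2.$$
Since $E_k\le R^2$, (14) follows. ∎

For $\mu>0$, the usual estimate gives $1/T_k(\sigma)\le2\big((\sqrt K-1)/(\sqrt K+1)\big)^k$. In least squares, the left side of (14) measures the error in the fitted values. Its right side is the optimal guarantee for unconstrained convex quadratics [3].

**Corollary 1 (Support Identification).** *Let $h$ be given by (2), let $\mu>0$, and put $\lambda^*=\nabla F(x^*)+\kappa\mathbf 1$. Suppose that $\Delta=\min_j\max\{x_j^*,\lambda_j^*/L\}>0$. Then $z_k$ and $x^*$ have the same support whenever $T_k(\sigma)>R/\Delta$.*

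*Proof.* The vector $y_k-\alpha_{k-1}\kappa\mathbf 1$ is within $R/t_k<\Delta$ of $x^*-\alpha_{k-1}\lambda^*$. By complementarity, every entry of the latter has modulus at least $\Delta$. The two vectors have the same signs, and their positive parts are $z_k$ and $x^*$. ∎

**Remark 1 (What the Proof Uses).** Lemma 1 uses the nonlinearity only through (12). For the orthant, this is the sector inequality of [1], summed over the coordinates. The distance bound and (14) therefore also hold for $0\in\nabla F(x)+M(x)$, where $M$ is any maximal monotone operator and its resolvent replaces the proximal map. The quadratic assumption cannot be dropped, by the lower bound of [10].

### B. Exact Optimality

**Theorem 2 (Matching Lower Bound).** *Fix $0<\mu<L$, $\kappa\ge0$, $R>0$ and $k\ge1$. Let $h$ be given by (2), and put $m=2k+2$, $d=2m$ and $x_0=(R\mathbf 1_m,0_m)$. Consider any deterministic method that knows these data, evaluates $\nabla F$ at $k$ adaptively chosen points of $\mathbb R^d$, and returns $x^{\rm out}$.*

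*There is a quadratic $F$, whose Hessian has only the eigenvalues $\mu$ and $L$, such that*
$$\|x_0-x^*\|=R,\qquad \|x^{\rm out}-x^*\|\ge\frac R{T_k(\sigma)}.$$

*Proof.* *Step 1: an extremal vector.* Let $Q_0=\operatorname{diag}(c_0,\dots,c_k)$ with $c_j=\cos(j\pi/k)$. Let $\ell_j$ be the Lagrange polynomials of these nodes. Since $\sigma>1$, the sign of $\ell_j(\sigma)$ is $(-1)^j=T_k(c_j)$. Hence $\sum_j|\ell_j(\sigma)|=t_k$.

Define a unit vector $e$ by $e_j=(|\ell_j(\sigma)|/t_k)^{1/2}$. Every polynomial $p$ of degree at most $k$ with $p(\sigma)=1$ satisfies
$$1=\sum_j\ell_j(\sigma)p(c_j)\le t_k\sum_je_j^2|p(c_j)|\le t_k\|p(Q_0)e\|. \tag{15}$$

*Step 2: a family of instances.* Put
$$S=(I-Q_0^2)^{1/2},\qquad b=(\sigma I-Q_0)e,\qquad \widetilde Q=\begin{bmatrix}Q_0&S\\S&-Q_0\end{bmatrix}.$$
For linear isometries $P_1,P_2:\mathbb R^{k+1}\to\mathbb R^m$, let $P=\operatorname{diag}(P_1,P_2)$ and $Q=I+P(\widetilde Q-I)P^\top$. Both $\widetilde Q$ and $Q$ are symmetric involutions. Thus $H=\frac{L-\mu}2(\sigma I-Q)$ has only the eigenvalues $\mu$ and $L$.

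Define $F$ by
$$\nabla F(x)=H(x-x_0)-\frac{(L-\mu)R}2(P_1b,0)+(0,LR\mathbf 1_m)-\kappa\mathbf 1.$$
The point $x^*=x_0+R(P_1e,0)$ is nonnegative, and its second block is zero. Moreover,
$$\nabla F(x^*)+\kappa\mathbf 1=\Big(0,\ LR\mathbf 1_m-\frac{(L-\mu)R}2P_2Se\Big)\ge0.$$
These are the KKT conditions. Hence $x^*$ is the minimizer, and $\|x_0-x^*\|=R$.

*Step 3: the resisting oracle.* Let
$$X_j=\operatorname{span}\{b,\dots,Q_0^{j-1}b\},\qquad Y_j=SX_{j-1},$$
with $X_0=X_{-1}=\{0\}$. Since $S$ commutes with $Q_0$ and $S^2=I-Q_0^2$,
$$\widetilde Q(X_j\times Y_j)\subset X_{j+1}\times Y_{j+1}. \tag{16}$$

We choose the isometries while the method runs. After $j$ answers, $P_1$ is defined on $X_j$ and $P_2$ on $Y_j$. When the next point $x^{(j+1)}$ arrives, extend them to $X_{j+1}$ and $Y_{j+1}$ along orthonormal bases. Choose each new image orthogonal to the earlier images and to the corresponding block of every $x^{(i)}-x_0$ seen so far.

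Treat the output as point $k+1$, and then complete both isometries by the same rule. Each choice involves at most $2k+1<m$ orthogonality conditions, so it is always possible.

The rule ensures that $P^\top(x^{(j+1)}-x_0)\in X_j\times Y_j$. By (16) and $b\in X_1$, the answer $\nabla F(x^{(j+1)})$ depends only on the parts of $P_1$ and $P_2$ already defined. All answers are therefore consistent with the final instance.

*Step 4: the error.* The first block of $P^\top(x^{\rm out}-x_0)$ lies in $X_k$. Hence $\|x^{\rm out}-x^*\|\ge R\operatorname{dist}(e,X_k)$. Every vector in $e-X_k$ equals $p(Q_0)e$ for a polynomial as in (15). This proves the claim. ∎

Theorems 1 and 2 show that the dimension-free minimax error for (1)–(2) is exactly $R/T_k(\sigma)$, and that a feasible method attains it. The constraint does remove the benefit of spectral clustering. Without it, a Hessian with eigenvalues $\mu$ and $L$ is handled exactly by two gradient steps, of lengths $1/\mu$ and $1/L$.

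### C. Global Dissipation of the Network Layer

For each sequence in (5)–(7), a hat denotes its deviation from the equilibrium of Proposition 2, divided by $\rho^k$. For example, $\hat{\mathbf v}_k=\rho^{-k}(\mathbf v_k-\mathbf v^*)$, including at $k=-1$.

Put $\boldsymbol\delta_k=\hat{\mathbf v}_k-\hat{\mathbf v}_{k-1}$ and $c=(1+\rho)^2/\rho$. On the range of $\mathbf W$, define the commuting operators
$$\mathbf N=\frac{\mathbf W^{-1}}{c(1-1/K)}\succ0,\qquad \mathbf D=\frac cK\Big(\mathbf W-\frac1\chi I\Big)\succeq0.$$
By Proposition 2, $\hat{\mathbf v}_k$ and $\boldsymbol\delta_k$ lie in this range. Set
$$V_k=\|\boldsymbol\delta_k\|_{\mathbf N}^2+\langle\hat{\mathbf v}_k,\mathbf N\mathbf D\hat{\mathbf v}_{k-1}\rangle+\langle\boldsymbol\delta_k,\hat{\mathbf r}_{k-1}\rangle+\|\hat{\mathbf r}_{k-1}\|^2.$$

**Lemma 2 (Network Energy).** *For either local step and every $k\ge0$,*
$$V_{k+1}-V_k=-\beta\langle\hat{\mathbf p}_k,\hat{\mathbf q}_k\rangle,\qquad V_k\ge\tfrac14\|\hat{\mathbf a}_k\|^2.$$

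*Proof.* Since $(1-\rho)^2/\rho=cs^2=c/(K\chi)$, the recursion (5) becomes
$$\hat{\mathbf a}_k=\boldsymbol\delta_k+2\hat{\mathbf r}_{k-1},\qquad \beta\hat{\mathbf q}_k=\hat{\mathbf r}_k+\hat{\mathbf r}_{k-1},\qquad \hat{\mathbf p}_k=\boldsymbol\delta_k-\hat{\mathbf r}_k+\hat{\mathbf r}_{k-1},$$
$$\boldsymbol\delta_{k+1}-\boldsymbol\delta_k+\mathbf D\hat{\mathbf v}_k=-c(1-1/K)\mathbf W\hat{\mathbf r}_k.$$
Pair the last equation with $\mathbf N(\boldsymbol\delta_{k+1}+\boldsymbol\delta_k)=\mathbf N(\hat{\mathbf v}_{k+1}-\hat{\mathbf v}_{k-1})$. This shows that the sum of the first two terms of $V_k$ changes by $-\langle\boldsymbol\delta_{k+1}+\boldsymbol\delta_k,\hat{\mathbf r}_k\rangle$. Adding the change in the other two terms gives
$$V_{k+1}-V_k=-\langle\boldsymbol\delta_k-\hat{\mathbf r}_k+\hat{\mathbf r}_{k-1},\ \hat{\mathbf r}_k+\hat{\mathbf r}_{k-1}\rangle,$$
which is the stated identity.

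Since $\mathbf N\mathbf D\succeq0$, the second term of $V_k$ is at least $-\frac14\|\boldsymbol\delta_k\|^2_{\mathbf N\mathbf D}$. Consider an eigenvalue $\nu\in[1/\chi,1]$ of $\mathbf W$. Using $c(1-s^2)=4$, the corresponding eigenvalue of $\mathbf N(I-\mathbf D/4)$ is
$$\frac{1-\nu/K}{4\nu(1-1/K)}\ge\frac14.$$
Therefore $V_k\ge\frac14\|\boldsymbol\delta_k+2\hat{\mathbf r}_{k-1}\|^2=\frac14\|\hat{\mathbf a}_k\|^2$. ∎

### D. Joint Dissipation and Exponential Convergence

Under Assumption 2, $\mathcal A$ and $\mathcal B$ are gradients of convex functions and sum to the identity. Both are therefore firmly nonexpansive. Also, $\mathcal A+\beta\mathcal B$ is strongly monotone with modulus $\min\{1,\beta\}\ge s$. Thus (6) is the optimality condition of a strongly convex problem at each agent, and it has a unique solution.

For quadratic costs we have
$$\|\mathbf Q\|\le1,\qquad 0\preceq\mathbf A\mathbf B\preceq\tfrac14I,\qquad 0\preceq\mathbf C_\pm\preceq s^{\mp1}I.$$
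Define $S_k=0$ for step (6). For step (7), define
$$S_k=\frac{\rho^2}{1-\rho^2}\|\hat{\mathbf m}_k\|^2_{\mathbf A\mathbf B}+\sum_\pm\|\hat{\mathbf g}^\pm_{k-1}\|^2_{\mathbf C_\pm}.$$

**Lemma 3 (Local Dissipation).** *Under Assumption 2, with quadratic costs in the case of (7),*
$$S_{k+1}-S_k\le\langle\hat{\mathbf p}_k,\hat{\mathbf q}_k\rangle,\qquad \|\hat{\mathbf x}_k\|\le\frac4s\sqrt{V_k+\beta S_k}.$$

*Proof.* In both cases $\langle\hat{\mathbf w}_k,\hat{\mathbf x}_k\rangle\ge0$, by monotonicity of $\partial\mathbf h$. Write
$$\langle\hat{\mathbf p}_k,\hat{\mathbf q}_k\rangle=\langle\hat{\mathbf p}_k-\hat{\mathbf w}_k,\hat{\mathbf q}_k-\hat{\mathbf w}_k\rangle+\langle\hat{\mathbf w}_k,\hat{\mathbf p}_k+\hat{\mathbf q}_k-\hat{\mathbf w}_k\rangle. \tag{17}$$

*Implicit step.* The first term of (17) pairs the increments of $\mathcal A$ and $I-\mathcal A$. It is nonnegative by firm nonexpansiveness. The second term is $\langle\hat{\mathbf w}_k,\hat{\mathbf x}_k\rangle+\|\hat{\mathbf w}_k\|^2\ge0$. Strong monotonicity in (6) and Lemma 2 give $s\|\hat{\mathbf x}_k\|\le\|\hat{\mathbf a}_k\|\le2\sqrt{V_k}$.

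*Explicit step.* By (7) and (9), the first term of (17) equals
$$\|\hat{\mathbf y}_k\|^2_{\mathbf A\mathbf B}-\theta^2\|\hat{\mathbf y}_k-\hat{\mathbf m}_k\|^2_{\mathbf A\mathbf B}.$$
The update $\rho\hat{\mathbf m}_{k+1}=\rho^2\hat{\mathbf m}_k+(1-\rho^2)\hat{\mathbf y}_k$ gives
$$\frac{\rho^2}{1-\rho^2}\Big(\|\hat{\mathbf m}_{k+1}\|^2_{\mathbf A\mathbf B}-\|\hat{\mathbf m}_k\|^2_{\mathbf A\mathbf B}\Big)=\|\hat{\mathbf y}_k\|^2_{\mathbf A\mathbf B}-\rho^2\|\hat{\mathbf y}_k-\hat{\mathbf m}_k\|^2_{\mathbf A\mathbf B}.$$
Since $|\theta|\le\rho$, this quantity is at most the first term of (17).

Next, $\hat{\mathbf w}_k=\hat{\mathbf g}_k^\pm\pm\hat{\mathbf g}^\pm_{k-1}$. By (10), the second term of (17) equals
$$\langle\hat{\mathbf w}_k,\hat{\mathbf x}_k\rangle+\sum_\pm\Big(\|\hat{\mathbf g}_k^\pm\|^2_{\mathbf C_\pm}-\|\hat{\mathbf g}_{k-1}^\pm\|^2_{\mathbf C_\pm}\Big).$$
Adding the two terms proves the dissipation inequality.

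For the output bound, use $\mathbf A-\beta\mathbf B=(\theta I-\mathbf Q)/(1+\theta)$ and $I-\mathbf Q^2=4\mathbf A\mathbf B$ in the first two lines of (7). They give
$$\hat{\mathbf x}_k^0=\frac{I+\theta\mathbf Q}{1-\theta}\hat{\mathbf a}_k-\frac{4\theta^2}{1-\theta^2}\mathbf A\mathbf B\hat{\mathbf m}_k+2\mathbf C_+\hat{\mathbf g}^+_{k-1}-2\mathbf C_-\hat{\mathbf g}^-_{k-1}.$$
The first term has norm at most $2\sqrt{V_k}/s$. Because $|\theta|\le\rho$ and $\rho^2/(1-\rho^2)\le1/s$, each remaining term has norm at most $2/\sqrt s$ times the square root of its summand in $S_k$. The proximal map is nonexpansive and $\beta\ge s$, so
$$\|\hat{\mathbf x}_k\|\le\|\hat{\mathbf x}_k^0\|\le\frac2s\Big(\sqrt{V_k}+\sqrt{3\beta S_k}\Big)\le\frac4s\sqrt{V_k+\beta S_k}.\qquad∎$$

**Theorem 3 (Global Convergence on Every Connected Graph).** *Let Assumption 2 hold. Run (5) with step (6), or with step (7) if the costs are quadratic. For every initial guess $\mathbf m_0$ and every $k\ge0$,*
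$$\|\mathbf x_k-\mathbf x^*\|\le5K\chi\sqrt{\frac K{K-1}}\;R_0\left(\frac{\sqrt{K\chi}-1}{\sqrt{K\chi}+1}\right)^{k}, \tag{18}$$
*where $R_0=\|\mathbf m_0-\mathbf x^*\|+\|\nabla\mathbf f(\mathbf x^*)\|/L$.*

*Proof.* By Lemmas 2 and 3, $V_k+\beta S_k$ is nonincreasing. It remains to bound its initial value.

We have $\hat{\mathbf v}_0=-\mathbf v^*$ and $\hat{\mathbf v}_{-1}=-\rho\mathbf v^*$. Since $(1-\rho)^2I+\rho\mathbf D=(1+\rho)^2\mathbf W/K$, the first two terms of $V_0$ sum to $\rho\|\mathbf v^*\|^2/(K-1)$.

Equation (11) and $1-\rho\ge s$ give $\|\boldsymbol\delta_0\|\le R_0$ and $\|\mathbf v^*\|\le R_0/s$. Also, $\|\mathbf w^*\|\le\|\nabla\mathbf f(\mathbf x^*)\|/L$ and $\mathcal B$ is nonexpansive, so
$$\|\hat{\mathbf r}_{-1}\|\le\frac{\rho\beta}{1+\rho}R_0\le\frac{R_0}{2s}.$$
It follows that
$$V_0\le\Big(\frac1{K-1}+\frac34\Big)\frac{R_0^2}{s^2}.$$

For the explicit step, $\hat{\mathbf g}^\pm_{-1}=-\rho\mathbf w^*/(1\pm\rho)$ and $\rho/(1-\rho)\le1/(2s)$. Each of the three summands of $S_0$ is then at most $R_0^2/(4s)$. Since $\beta\le1/s$, both local steps satisfy
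$$V_0+\beta S_0\le\frac{3K}{2(K-1)}\frac{R_0^2}{s^2}.$$
The output bound of Lemma 3 now gives (18), because $s^{-2}=K\chi$ and $4\sqrt{3/2}<5$. ∎

**Remark 2 (Communication Cost).** For unconstrained quadratics with stacked Hessian $\mathbf H$, the dual Hessian $\mathbf W^{1/2}\mathbf H^{-1}\mathbf W^{1/2}$ has condition number at most $K\chi$ on its range. The factor in (18) is the Chebyshev factor for this condition number. The resulting number of rounds has the order of the lower bound in [14], up to the logarithm of the prefactor. Unlike Theorem 2, this comparison does not establish optimality of the constant among all distributed methods.

## V. Numerical Evaluation of the Bounds

The figures in this section are evaluations of formulas, not simulations. The table gives the number of gradients that guarantees a reduction of the distance by $10^{-6}$. The first three rows use the asymptotic factor and ignore prefactors. The last row uses (13) in full.

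| Guarantee | Asymptotic factor | $K=10^2$ | $K=10^4$ |
|---|---|---:|---:|
| Proximal gradient | $(K-1)/(K+1)$ | 691 | 69,078 |
| Accelerated proximal gradient [8] | $(1-1/\sqrt K)^{1/2}$ | 263 | 2,750 |
| Limit for general smooth costs [10] | $1-1/\sqrt K$ | 132 | 1,375 |
| Kernel (4) | $(\sqrt K-1)/(\sqrt K+1)$ | 73 | 726 |

The nominal instance of [1] is a ring of ten agents with $K=1.5$. There $\chi\approx10.47$ and $\rho\approx0.597$. Theorem 3 guarantees an error below $10^{-6}R_0$ after 37 exchanges and fewer than 80 local products per agent. This holds for all quadratic data with those curvature bounds and for every $\kappa\ge0$.

## VI. Conclusion

A convex constraint or regularizer with an available proximal map does not increase the worst-case number of gradients needed to locate the minimizer of a strongly convex quadratic. For nonnegative sparse problems, the minimax error is exactly $R/T_k(\sigma)$, and a feasible three-term recursion attains it. On a network, a shared constraint also preserves the Chebyshev factor of the unconstrained dual problem. The methods require bounds on the curvature and on the Laplacian spectrum. Attaining the same guarantees without these bounds, and finding the exact objective-value complexity when $\mu=0$, are left open.
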